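\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\newcommand{\bs}{\boldsymbol}
\newcommand{\cl}{\mathcal}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\bP}{\boldsymbol\Phi}
\newcommand{\bp}{\boldsymbol\varphi}
\newcommand{\ba}{\boldsymbol a}
\newcommand{\be}{\boldsymbol e}
\newcommand{\bg}{\boldsymbol g}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\by}{\boldsymbol y}
\newcommand{\bz}{\boldsymbol z}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\title{On a first-order Dvoretzky theorem and the exact cost of the sign product embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

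\begin{document}
\maketitle

\begin{abstract}
Dvoretzky's theorem states that a Gaussian matrix makes any norm look Euclidean on a small enough set of vectors. We determine when the \emph{gradient} of the norm looks Euclidean too. For the $\ell_1$-norm, this property is the sign product embedding used to analyze $\ell_1/\ell_1$ solvers and 1-bit compressed sensing. We prove a first-order Dvoretzky theorem for every norm and every set. It is governed by the Wills functional of the set, and the $\ell_\infty$-norm attains it for every set. For the $\ell_1$-norm we find, up to universal constants, the number of measurements required by each individual set, as well as the number of random hyperplanes required to tessellate it. In particular, $O(\delta^{-3}w^2)$ measurements give distortion $\delta$ on any set of mean width $w\geq1$, and compressible signals need this exponent. Finally, for each norm, we find the distortion of the worst set of a given width.
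\end{abstract}

\paragraph*{Conventions:} Vectors and matrices are in bold, $\|\cdot\|$ is the Euclidean norm, and $B_2^N$ and $S^{N-1}$ are its unit ball and sphere, with $N\geq 2$. The set of $K$-sparse vectors is $\Sigma_K$. The symbols $\bg,\bg'$ denote independent standard Gaussian vectors, and $\bP\sim\cl N^{M\times N}(0,1)$ has rows $\bp_1,\dots,\bp_M$. The mean width of a set is $w(\cl S)=\E\sup_{\bx\in\cl S}\scp{\bg}{\bx}$, and $\bar w=1+w$. Throughout, $\U\subset S^{N-1}$ and $\V\subset B_2^N$ are nonempty compact sets. For $\bu_0\in\U$, the set $\U\cap(\bu_0+\tau B_2^N)$ is the \emph{$\tau$-cell} centered at $\bu_0$, and $w_\tau$ is the supremum of the widths of all $\tau$-cells. A set is $\tau$-separated if its pairwise distances exceed $\tau$, and $\mathsf P(\tau)$ is the largest size of a $\tau$-separated subset of $\U$. The sub-Gaussian norm is $\|\cdot\|_{\psi_2}$. The constants $C,c>0$ are universal and may change at each occurrence, and $A\asymp B$ means $cB\leq A\leq CB$.

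\section{Introduction}

Let us observe a signal through the Gaussian matrix $\bP$. Jacques \cite{J} proved that basis pursuit denoising with an $\ell_1$-fidelity constraint is instance optimal under two conditions on this matrix. They are the cases $\bv=\bu$ and $\bv\perp\bu$, for sparse unit vectors, of the \emph{sign product embedding}
\begin{equation}\label{eq:spe}
\big|\tfrac1M\scp{\sign(\bP\bu)}{\bP\bv}-\nu\scp{\bu}{\bv}\big|\leq\delta,\qquad \nu=\sqrt{2/\pi}.
\end{equation}
He obtained \eqref{eq:spe} from a result of Plan and Vershynin \cite{PV1} in which $M$ grows as $\delta^{-6}$. He attributed this exponent to the generality of the sets allowed there, and asked whether $\delta^{-2}$ suffices for sparse vectors. Bilyk and Lacey \cite{BiLa} showed that it does. Two larger questions remain: what does \eqref{eq:spe} cost on an arbitrary set, and what is special about the $\ell_1$-norm?

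Both fit in one framework, since $\sign(\by)$ is a subgradient of $\|\by\|_1$. Let $f$ be any norm on $\R^M$, always scaled so that $\max_{\|\by\|=1}f(\by)=1$, and let $\mu=\E f(\bg)$. Thus $\mu^2$ is the critical dimension in Milman's form of Dvoretzky's theorem \cite{Mi}. With $\partial f$ denoting the subdifferential, we define the \emph{first-order distortion}
\[
\Delta_f(\U,\V)=\sup\Big\{\big|\tfrac1\mu\scp{\bz}{\bP\bv}-\scp{\bu}{\bv}\big|\ :\ \bu\in\U,\ \bv\in\V,\ \bz\in\partial f(\bP\bu)\Big\}.
\]
For $f=\|\cdot\|_1/\sqrt M$ we have $\mu=\nu\sqrt M$ and we write $\Delta_1$. The bound $\Delta_1\leq\delta$ implies \eqref{eq:spe} on $\U\times\V$.

The terms $\bv=\bu$ measure the usual distortion $|f(\bP\bu)/\mu-1|$. By the work of Gordon and Schechtman, its supremum is typically at most $C\bar w(\U)/\mu$ \cite{Go,Sc}. The other terms behave differently, and we give three sharp results on them. Section~\ref{sec:all} treats every set with the worst norm, Section~\ref{sec:l1} every set with the $\ell_1$-norm, and Section~\ref{sec:worst} every norm with the worst set. We do not claim a two-sided formula for every pair of a norm and a set. The first two lower bounds use the mild hypothesis
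\begin{equation}\label{eq:H}
\V\text{ contains two orthonormal vectors }\bv_1,\bv_2.\tag{H}
\end{equation}
It ensures that, for any hyperplane through the origin, the projection of $\bv_1$ or of $\bv_2$ on it has norm at least $1/\sqrt2$.

Besides Gaussian concentration, Bernstein's inequality, the Sudakov and Dudley bounds, symmetrization and contraction \cite{LT,Ve}, we use four published results.
\begin{itemize}
\item[(A)] \emph{Comparison} \cite{Vi2}. If two Gaussian processes have the same means and the increments of the first have smaller variances, then the first has the smaller expected supremum.
\item[(B)] \emph{Chaining} \cite{Ta}, \cite[Ch.~8]{Ve}. Let $\gamma_2(\cl S,d)=\inf\sup_x\sum_{n\geq0}2^{n/2}d(x,\cl S_n)$, the infimum being over subsets with $\#\cl S_0=1$ and $\#\cl S_n\leq2^{2^n}$. If a separable process has $\|X_x-X_y\|_{\psi_2}\leq d(x,y)$, then $\sup|X_x-X_y|\leq C(\gamma_2(\cl S,d)+t\operatorname{diam}\cl S)$ with probability at least $1-2e^{-t^2}$. For a centered Gaussian process and its $L_2$ metric, $\E\sup X_x\asymp\gamma_2(\cl S,d)$.
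\item[(C)] \emph{Increments of a norm} \cite{Sc}, \cite[Sec.~11.1]{Ve}. The process $X_{\bx}=f(\bP\bx)-\mu\|\bx\|$ satisfies $\|X_{\bx}-X_{\by}\|_{\psi_2}\leq C\|\bx-\by\|$ on $\R^N$.
\item[(D)] \emph{The Bernoulli theorem} \cite{BeLa}. If $b=\E\sup_{\bx\in\cl S}\scp{\bs\varepsilon}{\bx}$ for a vector $\bs\varepsilon$ of independent random signs, then $\cl S\subset\cl S'+\cl S''$ with $w(\cl S')\leq Cb$ and $\sup_{\bx\in\cl S''}\|\bx\|_1\leq Cb$.
\end{itemize}

\section{First-order embedding in any norm}\label{sec:all}

The relevant measure of complexity is the \emph{Wills functional} \cite{Vi1},
\[
W(\cl S)=(2\pi)^{-N/2}\int_{\R^N}e^{-\dist(\bx,\cl S)^2/2}\,d\bx=\E\exp\sup_{\bx\in\cl S}\big(\scp{\bg}{\bx}-\tfrac12\|\bx\|^2\big).
\]
For a convex body, it is the sum of all the intrinsic volumes of $\cl S/\sqrt{2\pi}$, whereas $w(\cl S)$ is only the first of them.

\begin{theorem}\label{thm:all}
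Let $f$ be any norm and $\rho=\min\big\{1,\,\mu^{-1}\sqrt{\log W(\mu\,\U)}\big\}$. For $t\geq0$, with probability at least $1-2e^{-t^2}$,
\[
\Delta_f(\U,\V)\ \leq\ C\Big(\rho+\frac{\bar w(\V)+t}{\mu}\Big).
\]
This is optimal for every set $\U$: if $f=\|\cdot\|_\infty$ and \eqref{eq:H} holds, then $\E\Delta_f(\U,\V)\asymp\rho+\bar w(\V)/\mu$.
\end{theorem}

We first relate $W$ to packing numbers and local widths. This relation is due to Mourtada \cite{Mo}. The form we need has a short proof.

\begin{lemma}\label{lem:wills}
Let $R=\log W(\mu\,\U)$ and $\tau>0$. Then
\begin{itemize}
\item[(i)] $R\leq\log\mathsf P(\tau)+\mu w_\tau+\mu^2\tau^2/2$,
\item[(ii)] $\mu w_\tau\leq R+\mu^2\tau^2/2$,
\item[(iii)] $\mathsf P(\tau)\leq2e^R$ if $\mu^2\tau^2\geq8(R+2)$.
\end{itemize}
\end{lemma}

\begin{proof}
By its integral form, $W$ is at least $1$, monotone, translation invariant and subadditive under unions. Translate the center of a $\tau$-cell $\U_0$ to the origin. Jensen's inequality and Gaussian concentration then give $|\log W(\mu\,\U_0)-\mu w(\U_0)|\leq\mu^2\tau^2/2$. This proves (ii), and also (i), since $\mathsf P(\tau)$ cells cover $\U$.

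Given $k$ points of $\U$ that are $\tau$-separated, integration over the Voronoi regions of their multiples by $\mu$ gives $e^R\geq k\big(1-(k-1)e^{-\mu^2\tau^2/8}\big)$. Under the hypothesis of (iii), this fails for $k=\lfloor2e^R\rfloor+1$.
\end{proof}

\paragraph*{Remarks on $\delta$:} Take $\U=\V=S^{K-1}$ with $2\leq K\leq\mu^2$. Then $(c/\tau)^{K-1}\leq\mathsf P(\tau)\leq(1+2/\tau)^K$ and $w_\tau\leq\tau\sqrt K$, so (i) and (iii) give $R+K\asymp K\log(e\mu^2/K)$. Hence, for $\delta\in(0,1)$, the condition
\[
K\ \leq\ c\,\frac{\delta^2}{\log(e/\delta)}\,\mu^2
\]
ensures, with probability at least $1-2e^{-c\delta^2\mu^2}$, that every subgradient of $f(\bP\,\cdot)/\mu$ at every unit vector $\bu$ is within $\delta$ of $\bu$. The $\ell_\infty$-norm shows that the logarithm cannot be removed. The classical theorem needs no logarithm, but deducing the gradient bound from it by convexity requires $K\leq c\delta^4\mu^2$. We know of no earlier improvement of this for general norms.

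For sparse vectors, subadditivity of $W$ gives the sufficient condition $\mu^2\geq C\delta^{-2}K\log(eN/(K\delta))$. This covers any quantizer that returns the codeword $\bz$ best correlated with $\bP\bu$ in a finite symmetric codebook spanning $\R^M$, since $\bz$ is a subgradient of the support function of the codebook. For an arbitrary set, Sudakov's bound and (i) give $R\leq C\mu w(\U)$, so that $\mu^2\geq C\delta^{-4}\bar w(\U)^2$ suffices when $\V=\U$.

\begin{proof}[Proof of Theorem \ref{thm:all}]
\emph{Upper bound.} Let $\tau=\sqrt{8(R+2)}/\mu$ and let $X$ be the process in (C). Take $\bu\in\U$, $\bv\in\V\cup-\V$ and $\bz\in\partial f(\bP\bu)$. By convexity, and since $\|\bu+\tau\bv\|\leq1+\tau\scp{\bu}{\bv}+\tau^2/2$,
\[
\tau\scp{\bz}{\bP\bv}\leq f(\bP(\bu+\tau\bv))-f(\bP\bu)\leq X_{\bu+\tau\bv}-X_{\bu}+\mu\tau\scp{\bu}{\bv}+\mu\tau^2/2.
\]
By Lemma~\ref{lem:wills}, $\U$ is covered by at most $2e^R$ cells $\U_j$, each of width at most $\mu\tau^2$. If $\bu\in\U_j$, both $\bu$ and $\bu+\tau\bv$ lie in $\U_j+\tau(\V\cup-\V\cup\{\bs0\})$. This set has diameter at most $4\tau$ and width at most $\mu\tau^2+2\tau\bar w(\V)$. By (B), (C) and a union bound, with probability at least $1-2e^{-t^2}$,
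\[
\sup_{\bu,\bv}|X_{\bu+\tau\bv}-X_{\bu}|\leq C\tau\big(\mu\tau+\bar w(\V)+\sqrt{t^2+R+1}\big).
\]
Thus $\mu\Delta_f\leq C(\sqrt R+\bar w(\V)+t)$. When $R>\mu^2$, we use instead $|\scp{\bz}{\bP\bv}|\leq f(\bP\bv)\leq\mu+|X_{\bv}|$ and apply (B) on $\V\cup\{\bs0\}$. Integrating in $t$ bounds the expectation.

\emph{Lower bound, the term in $\V$.} Let $f=\|\cdot\|_\infty$, fix $\bu\in\U$, and let $\bs\Pi$ project on $\bu^\perp$. The subgradient $\bz$ at $\bP\bu$ is almost surely a unit vector, and it is independent of $\bP\bs\Pi$. So $\bP^*\bz-\mu\bu$ is distributed as $(f(\bP\bu)-\mu)\bu+\bs\Pi\bg$, with independent terms. By Jensen's inequality and \eqref{eq:H},
\begin{equation}\label{eq:V}
\mu\,\E\Delta_f\geq\E\sup_{\bv\in\V}|\scp{\bs\Pi\bg}{\bv}|\geq\max\{w(\V)-1,\pi^{-1/2}\}\geq c\,\bar w(\V).
\end{equation}

\emph{Lower bound, the term in $\U$.} Let $q(x)=\P(g>x)$ for a standard Gaussian $g$, and recall that $q(x)e^{x^2/2}$ is decreasing. Define $\theta$ by $q(\theta)=1/(4M)$, so that $\theta\asymp\mu\asymp\sqrt{\log 2M}$. Put $r=c_0\mu\rho$ and $\tau=r/\theta$. If $c_0$ is a small enough constant, then $\tau\leq1$. By \eqref{eq:V}, we may assume that $r$ exceeds a large constant. Moreover,
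\begin{equation}\label{eq:cases}
\log\mathsf P(\tau)\geq r^2\qquad\text{or}\qquad w_\tau>4r\tau,
\end{equation}
since otherwise Lemma~\ref{lem:wills}(i) would give $R\leq Cr^2\leq Cc_0^2R<R$.

Call $\ba\in\R^N$ a \emph{witness} for $\bu\in\U$ if
\[
\scp{\ba}{\bu}>\theta\qquad\text{and}\qquad\max_{j=1,2}|\scp{\ba-\mu\bu}{\bv_j}|>r/20.
\]
We claim that the open set of all witnesses has Gaussian measure at least $q(\theta)$.

To see this, let $\ba$ be standard Gaussian. Given $\bu_0\in\U$, choose $\bv\in\{\bv_1,\bv_2\}$ of the form $\scp{\bv}{\bu_0}\bu_0+\lambda\be$, where $\be\perp\bu_0$ is a unit vector and $\lambda\geq1/\sqrt2$. Write $\ba=\xi\bu_0+\eta\be+\ba'$ with $\ba'\perp\bu_0,\be$. For every real $x$,
\begin{equation}\label{eq:p}
\P\big(|x+\lambda\eta|>r/20,\ |\eta|\leq r\big)\geq\P(r/10\leq\eta\leq r)\geq p:=e^{-r^2/100}.
\end{equation}

In the first case of \eqref{eq:cases}, take $k=\lceil2/p\rceil$ points of $\U$ that are $\tau$-separated. By \eqref{eq:p}, $\ba$ is a witness for any given one with probability at least $pq(\theta)$. If it is a witness for two of them, $\bu$ and $\bu'$, then $\scp{\ba}{\bu+\bu'}>2\theta$. This has probability at most
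\[
q\big(\theta/\sqrt{1-\tau^2/4}\big)\leq q(\theta)e^{-r^2/8}.
\]
By Bonferroni's inequality, the witnesses have measure at least $q(\theta)(kp-k^2e^{-r^2/8})\geq q(\theta)$.

In the second case, let $\U_0$ be a cell with center $\bu_0$ and width at least $4r\tau$. The maximum of $\scp{\ba'}{\bu}$ over $\U_0$ is $\tau$-Lipschitz in $\ba'$ and has mean at least $4r\tau-2\tau$. So it exceeds $3r\tau$ with probability at least $1/2$. Let $\bu$ be a maximizer, chosen as a function of $\ba'$. If also $\xi>\theta-r\tau$ and $|\eta|\leq r$, then, as $\theta\tau^2=r\tau$,
\[
\scp{\ba}{\bu}\geq(\theta-r\tau)(1-\tau^2/2)-r\tau+3r\tau>\theta.
\]
Furthermore, $\scp{\ba-\mu\bu}{\bv}$ equals $\lambda\eta$ plus a function of $(\xi,\ba')$. By \eqref{eq:p}, the witnesses have measure at least $\frac p2q(\theta-r\tau)\geq\frac p2e^{r^2/2}q(\theta)\geq q(\theta)$. The claim follows.

Now choose a set $\cl A$ of witnesses of measure exactly $1/(4M)$, and for each $\ba\in\cl A$ choose measurably a point $\bu(\ba)$ that it witnesses. Let $E_i$ be the event that $\bp_i\in\cl A$ and that, for all $j\neq i$, $\bp_j\notin\cl A$ and $|\scp{\bp_j}{\bu(\bp_i)}|\leq\theta$. These $M$ events are disjoint, and each has probability at least $\frac1{4M}(1-\frac14-\frac12)$. On $E_i$, the $i^{\rm th}$ canonical vector is the subgradient of $f$ at $\bP\bu(\bp_i)$, so $\mu\Delta_f>r/20$. Therefore $\E\Delta_f\geq c_0\rho/320$.
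\end{proof}

\section{Sign product embedding of any set}\label{sec:l1}

The $\ell_1$-norm can do better than the worst norm, and it has its own complexity measure. For $\tau\geq0$, let $G^\tau$ be a centered Gaussian process on $\R^N$ with
\[
\E(G^\tau_{\bu}-G^\tau_{\bu'})^2=\sqrt{\tau^2+\|\bu-\bu'\|^2}-\tau,\qquad\text{and set}\qquad\omega_\tau(\U)=\E\sup_{\bu\in\U}G^\tau_{\bu}.
\]
The process exists by Schoenberg's theorem, because $x\mapsto\sqrt{\tau^2+x}-\tau$ is a Bernstein function. It behaves as L\'evy's Brownian motion above the scale $\tau$ and as a linear process below it. More precisely, its $L_2$ metric lies between $d_\tau/\sqrt3$ and $d_\tau$, where
\[
d_\tau(\bu,\bu')=\min\big\{\|\bu-\bu'\|^{1/2},\ \|\bu-\bu'\|/\sqrt\tau\big\}.
\]
By (A), $\omega_{L\tau}\leq\omega_\tau\leq\sqrt{3L}\,\omega_{L\tau}$ for $L\geq1$. We also consider the error of the hyperplane tessellation \cite{PV2},
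\[
\Theta(\U)=\sup_{\bu,\bu'\in\U}\Big|\tfrac1M\#\{i:\sign\scp{\bp_i}{\bu}\neq\sign\scp{\bp_i}{\bu'}\}-\tfrac1\pi\arccos\scp{\bu}{\bu'}\Big|,
\]
where $\sign 0=-1$.

\begin{theorem}\label{thm:l1}
Let $\delta_M=\min\big\{1,\ \inf_{\tau>0}\big(\tau+\omega_\tau(\U)/\sqrt M\big)\big\}$. For every $\delta\geq\delta_M+\bar w(\V)/\sqrt M$, both $\Delta_1(\U,\V)$ and $\Theta(\U)$ are at most $C\delta$ with probability at least $1-Ce^{-\delta^2M}$. Moreover, assuming \eqref{eq:H} for the first relation,
\[
\E\Delta_1(\U,\V)\ \asymp\ \delta_M+\frac{\bar w(\V)}{\sqrt M},\qquad\qquad\E\Theta(\U)+\frac1{\sqrt M}\ \asymp\ \delta_M+\frac1{\sqrt M}.
\]
\end{theorem}

In other words, under \eqref{eq:H} and for $\delta\leq c$, the number of measurements that is necessary and sufficient for $\E\Delta_1\leq\delta$ is
\begin{equation}\label{eq:M}
M\ \asymp\ \delta^{-2}\big(\omega_\delta(\U)+\bar w(\V)\big)^2.
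\end{equation}

The next lemma controls the signs that change near a fixed vector. A union bound over the possible sets of changed signs would lose a logarithm, which the lemma avoids.

\begin{lemma}\label{lem:flip}
Let $\delta\in(0,1]$, $\ba\in S^{N-1}$, $\cl S\subset B_2^N$, $x\geq0$ and $\kappa=\delta M+w(\cl S)^2+x$. With probability at least $1-2e^{-x}$, for all $\bu\in S^{N-1}\cap(\ba+\delta\cl S)$ and all $\bv\in\cl S$, the set $F=\{i:\scp{\bp_i}{\bu}\scp{\bp_i}{\ba}\leq0\}$ satisfies
\[
\#F\leq C\kappa\qquad\text{and}\qquad\sum_{i\in F}|\scp{\bp_i}{\bv}|\leq C\kappa.
\]
\end{lemma}

\begin{proof}
Put $t_i=|\scp{\bp_i}{\ba}|/(2\delta)$ and $A=\sum_ie^{-t_i^2/16}$. The terms of $A$ are independent, lie in $[0,1]$ and have mean at most $6\delta$. Hence $\E e^A\leq e^{11\delta M}$, and $A\leq11\delta M+x$ with probability at least $1-e^{-x}$.

Condition on $\bP\ba$, let $\bs\Pi$ project on $\ba^\perp$, and define
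\[
\phi(\by)=\Big(\sum_i(|y_i|-t_i/2)_+^2\Big)^{1/2}=\sup_{\|\bs b\|\leq1}\Big(\scp{\bs b}{\by}-\tfrac12\sum_it_i|b_i|\Big),\qquad\Lambda=\sup_{\bv\in\cl S}\phi(\bP\bs\Pi\bv).
\]
The increments of $\scp{\bs b}{\bP\bs\Pi\bv}$ are dominated by those of $\sqrt2(\scp{\bg}{\bs b}+\scp{\bg'}{\bv})$. By (A) and the bound $\E(|g|-s)_+^2\leq e^{-s^2/2}$ for $s\geq0$,
\[
\E[\Lambda\mid\bP\ba]\leq\E_{\bg}\phi(\sqrt2\bg)+\sqrt2\,w(\cl S)\leq\sqrt{2A}+\sqrt2\,w(\cl S).
\]
Since $\Lambda$ is $1$-Lipschitz in $\bP\bs\Pi$, we obtain $A+\Lambda^2\leq C\kappa$ with probability at least $1-2e^{-x}$.

Write $\bu=\alpha\ba+\delta\bs\Pi\bs h$ with $\bs h\in\cl S$ and $\alpha\geq1-\delta^2/2\geq1/2$. For $i\in F$ we must have $|(\bP\bs\Pi\bs h)_i|\geq t_i$. Therefore $\sum_{i\in F}t_i^2\leq4\Lambda^2$ and
\[
\#F\leq\#\{i:t_i\leq1\}+4\Lambda^2\leq2A+4\Lambda^2.
\]
Finally, $|\scp{\bp_i}{\bv}|\leq\frac52t_i+(|(\bP\bs\Pi\bv)_i|-t_i/2)_+$, so $\sum_{i\in F}\scp{\bp_i}{\bv}^2\leq36\Lambda^2$. The Cauchy--Schwarz inequality concludes the proof.
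\end{proof}

\paragraph*{Remarks on the exponent:} By (A), $\omega_\delta(\U)\leq w(\U)/\sqrt\delta$. So \eqref{eq:spe} and the bound $\Theta\leq\delta$ hold for \emph{every} set, with probability at least $1-Ce^{-c\delta^2M}$, once
\[
M\geq C\big(\delta^{-3}w(\U)^2+\delta^{-2}\bar w(\V)^2\big).
\]
For $\U=\V=\Sigma_K\cap S^{N-1}$, Dudley's bound gives $\omega_0^2\leq CK\log(eN/K)$, and we recover the answer of \cite{BiLa} to the question in \cite{J}.

Compressible signals do require the exponent $3$. Let $\U=\V=\{\bu\in S^{N-1}:\|\bu\|_1\leq\sqrt K\}$ with $4\leq K\leq\delta^2N$. This set contains $(\sqrt{1-\delta^2},\delta\by)$ for every unit $\lfloor K/(4\delta^2)\rfloor$-sparse $\by\in\R^{N-1}$. These points form a set of diameter at most $2\delta$ whose squared width is at least $cK\log(e\delta^2N/K)$. By (A) and \eqref{eq:M}, one needs $M\geq c\,\delta^{-3}K\log(e\delta^2N/K)$.

The closest earlier results concern $\Theta$. The general exponent $6$ of \cite{PV2} was lowered to $4$, up to logarithms, by Oymak and Recht \cite{OR}, whose bounds combine a covering number and a local width. The width $\omega_0$ appears in \cite{BiLa} through the hemisphere process. Dirksen, Mendelson and Stollenwerk \cite{DMS}, for shifted hyperplanes, and Dirksen and Strachan \cite{DS}, on the sphere, showed that some sets require the exponent $3$. The idea that a large local width forces many sign changes, used below, comes from these two works. Bounds based on one covering number are not sharp set by set. For a regular simplex with $k$ vertices and side $\sigma\in[\delta,1]$, they give at best $\delta^{-2}\log k$, whereas Theorem~\ref{thm:l1} gives $\delta^{-2}(1+\sigma\log k)$. For recent related bounds on signal recovery, see \cite{ABC,CMY}.

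\begin{proof}[Proof of Theorem \ref{thm:l1}]
For $\bu,\bu'\in S^{N-1}$ and a standard Gaussian $\bp$, let $D$ be the event that $\scp{\bp}{\bu}$ and $\scp{\bp}{\bu'}$ have different signs. Then $\P(D)=\frac1\pi\arccos\scp{\bu}{\bu'}\asymp\|\bu-\bu'\|$. Given $\bv\in B_2^N$, project $\bp$ on the span of $\bu,\bu',\bv$. The event $D$ depends only on the direction of this projection, while its length is independent of the direction and dominates $|\scp{\bp}{\bv}|$. Hence, for $\bu\neq\bu'$ and integers $k\geq1$,
\begin{equation}\label{eq:mom}
\E\big[|\scp{\bp}{\bv}|^k\,\big|\,D\big]\leq C^kk!.
\end{equation}

\emph{Upper bound.} If $\delta>1$, we use Theorem~\ref{thm:all} and $\Theta\leq1$. Assume $\delta\leq1$. The hypothesis then gives $\omega_\delta(\U)\leq\delta\sqrt M$ and $1\leq\bar w(\V)\leq\delta\sqrt M$. By (B), there are approximations $\bu\mapsto\bu_n\in\U$ and $\bv\mapsto\bv_n\in\V$, each taking at most $2^{2^n}$ values, and a constant $C_0\geq1$, such that
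\[
\sum_n2^{n/2}d_\delta(\bu,\bu_n)\leq C_0\delta\sqrt M,\qquad\sum_n2^{n/2}\|\bv-\bv_n\|\leq C_0\delta\sqrt M.
\]
Let $n_0\leq m$ be the least integers with $2^{n_0}\geq\delta^2M$ and $2^m\geq C_0^2\delta M$. For $n\geq m$ we have $d_\delta(\bu,\bu_n)\leq\sqrt\delta$, and thus $\|\bu-\bu_n\|=\sqrt\delta\,d_\delta(\bu,\bu_n)\leq\delta$. For all $n$, we have $\|\bu-\bu_n\|^{1/2}\leq d_\delta(\bu,\bu_n)+\sqrt\delta$. It follows that
\begin{equation}\label{eq:sums}
\sum_{n\leq m}2^{n/2}\|\bu-\bu_n\|^{1/2}\leq C\delta\sqrt M,\qquad\sum_{n\geq m}2^{n/2}\|\bu-\bu_n\|\leq C\delta\sqrt{\delta M}.
\end{equation}

Let $Z(\bu,\bv)=\frac1M\scp{\sign(\bP\bu)}{\bP\bv}-\nu\scp{\bu}{\bv}$, which is centered and linear in $\bv$. For fixed arguments, each of the bounds
\begin{equation}\label{eq:links}
|Z(\bu,\bs h)|\leq C\|\bs h\|\sqrt{\tfrac xM},\qquad|Z(\bu,\bv)-Z(\bu',\bv)|\leq C\Big(\sqrt{\|\bu-\bu'\|\tfrac xM}+\tfrac xM\Big)
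\end{equation}
fails with probability at most $2e^{-x}$. The first is a sub-Gaussian tail bound, and the second is Bernstein's inequality with \eqref{eq:mom}. We decompose
\[
Z(\bu_m,\bv)=Z(\bu_{n_0},\bv_{n_0})+\sum_{n\geq n_0}Z(\bu_{\min(n+1,m)},\bv_{n+1}-\bv_n)+\sum_{n=n_0}^{m-1}\big[Z(\bu_{n+1},\bv_n)-Z(\bu_n,\bv_n)\big].
\]
At level $n$, each term has at most $2^{5\cdot2^n}$ possible arguments. Apply \eqref{eq:links} to all of them with $x=2^{n+4}$. By \eqref{eq:sums}, $\sup|Z(\bu_m,\bv)|\leq C\delta$, except with probability $Ce^{-\delta^2M}$.

Next, let $\cl S=\V\cup\{(\bu-\bu_m)/\delta:\bu\in\U\}\subset B_2^N$. Chaining $\scp{\bg}{\bu-\bu_m}$ along $\bu_m,\bu_{m+1},\dots$ and using \eqref{eq:sums} gives $w(\cl S)\leq C\sqrt{\delta M}$. Apply Lemma~\ref{lem:flip} with $x=2^{m+1}$ to each value $\ba$ of $\bu_m$. Here $\kappa\leq C\delta M$, and the total failure probability is at most $2e^{-\delta^2M}$. Any subgradient $\bs s\in[-1,1]^M$ of $\|\cdot\|_1$ at $\bP\bu$ agrees with $\sign(\bP\bu_m)$ outside $F$. Therefore
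\[
\big|\tfrac1M\scp{\bs s}{\bP\bv}-\nu\scp{\bu}{\bv}\big|\leq|Z(\bu_m,\bv)|+\tfrac2M\sum_{i\in F}|\scp{\bp_i}{\bv}|+\delta\leq C\delta.
\]

The centered process defining $\Theta$ is bounded by $C\sqrt{x/M}$ at a fixed pair, and obeys the second bound of \eqref{eq:links} in each argument, with the same failure probabilities. Chaining both arguments from level $n_0$ to level $m$ bounds it by $C\delta$ at all pairs $(\bu_m,\bu'_m)$. The bound $\#F\leq C\delta M$ extends this to all pairs. Integrating the tails gives the upper bounds in expectation, with $\V=\{\bs0\}$ for $\Theta$.

\emph{Lower bound, reduction to random signs.} The proof of \eqref{eq:V} applies to the $\ell_1$-norm and gives $\E\Delta_1\geq c\,\bar w(\V)/\sqrt M$. Take $\bv_1,\bv_2$ from \eqref{eq:H}, or any orthonormal pair when treating $\Theta$. Let $I=\{i:\max_j|\scp{\bp_i}{\bv_j}|\geq1/2\}$, and define
\[
s_i(\bu)=1_{\{i\in I\}}\sign\scp{\bp_i}{\bu},\qquad\beta=\tfrac1M\,\E\sup_{\bu\in\U}|\scp{\bs\varepsilon}{\bs s(\bu)}|.
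\]
For any class of functions with $|\E h(\bp)|\leq1$, the reverse symmetrization inequality reads
\[
\E\sup_h\Big|\sum_i\varepsilon_ih(\bp_i)\Big|\leq2\,\E\sup_h\Big|\sum_i\big(h(\bp_i)-\E h(\bp)\big)\Big|+\sqrt M.
\]
Apply it to $h=\scp{\bp}{\bv_j}\sign\scp{\bp}{\bu}$, and to $h=\sign\scp{\bp}{\bu'}\sign\scp{\bp}{\bu}$ with $\bu'\in\U$ fixed. The multiplier $1_{\{i\in I\}}$ is at most $2\sum_j|\scp{\bp_i}{\bv_j}|$ and at most $1$. So the contraction principle gives
\[
\beta\leq C(\E\Delta_1+M^{-1/2})\qquad\text{and}\qquad\beta\leq C(\E\Theta+M^{-1/2}).
\]
It remains to show that $\delta_M\leq C\tau$ for $\tau=L(\beta+M^{-1/2})$, where $L$ is a large constant. We may assume $\tau\leq1/5$.

\emph{Scales above $\tau$.} Up to a null set, $D=\{|\scp{\bp}{\bu+\bu'}|<|\scp{\bp}{\bu-\bu'}|\}$, and $\bu+\bu'\perp\bu-\bu'$. In an orthonormal basis adapted to these two vectors, $\E[\bp\bp^*\mid D]$ is diagonal by symmetry. Conditioning on $D$ can only increase the variance along $\bu-\bu'$, so this matrix dominates the projector on $(\bu+\bu')^\perp$. Thus $\E[\scp{\bp}{\bv_j}^2\mid D]\geq1/2$ for some $j$. By \eqref{eq:mom} and the Paley--Zygmund inequality, $\P(|\scp{\bp}{\bv_j}|\geq1/2\mid D)\geq c$.

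Let $H(\bu,\bu')=\frac12\|\bs s(\bu)-\bs s(\bu')\|_1$ count the coordinates where the two vectors differ. We have shown that $\E H(\bu,\bu')\geq cM\|\bu-\bu'\|$. Symmetrization and contraction give $\E\sup|H-\E H|\leq4\beta M$. By Markov's inequality, there is a realization of $\bP$ for which
\[
\sup|H-\E H|\leq12\beta M\qquad\text{and}\qquad\E_{\bs\varepsilon}\sup_{\bu}|\scp{\bs\varepsilon}{\bs s(\bu)}|\leq3\beta M.
\]
Fix it. By (D), $\bs s(\bu)=\by(\bu)+\by'(\bu)$ with $w(\by(\U))\leq C\beta M$ and $\|\by'(\bu)\|_1\leq C\beta M$. At most $C\beta M$ coordinates of $\by'(\bu)-\by'(\bu')$ exceed $1$ in magnitude. So, if $L$ is large and $\|\bu-\bu'\|>\tau$,
\[
\|\by(\bu)-\by(\bu')\|^2\geq H(\bu,\bu')-C\beta M\geq cM\|\bu-\bu'\|.
\]
Let $\cl T$ be a maximal $\tau$-separated subset of $\U$. Sudakov's bound and (A) yield
\begin{equation}\label{eq:coarse}
c\sqrt{\tau\log\#\cl T}\ \leq\ \E\sup_{\bu\in\cl T}G^\tau_{\bu}\ \leq\ C\beta\sqrt M.
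\end{equation}

\emph{Scales below $\tau$.} We claim that $w_\tau\leq12\tau\sqrt{\tau M}$. Suppose that a cell $\U_0$ with center $\bu_0$ has a larger width. Choose $\bv_j=\scp{\bv_j}{\bu_0}\bu_0+\lambda\be$, with $\be\perp\bu_0$ a unit vector and $\lambda\geq1/\sqrt2$. Write $\bp_i=\xi_i\bu_0+\eta_i\be+\bp_i'$ with $\bp_i'\perp\bu_0,\be$. The set
\[
J=\{i:|\xi_i|\leq\tau,\ 1\leq|\eta_i|\leq2\}
\]
is contained in $I$. Since $\tau M\geq L$, its size $k$ lies in $[c\tau M,\tau M]$ with probability at least $1/2$.

Condition on such values of $\bs\xi,\bs\eta$, and on $\bs\varepsilon$. The vector $\bg_0=k^{-1/2}\sum_{i\in J}\varepsilon_i\bp'_i$ is standard Gaussian on $\{\bu_0,\be\}^\perp$. Let $\bu^*$ maximize $\scp{\bg_0}{\bu}$ on $\U_0$. The maximum has mean at least $w(\U_0)-2\tau\geq10\tau\sqrt k$ and variance at most $\tau^2$. For $i\in J$, the vector $\varepsilon_i\bp_i'-\bg_0/\sqrt k$ is independent of $\bg_0$, with covariance $1-1/k$ times the identity of that subspace. So $\varepsilon_i\scp{\bp'_i}{\bu^*}$ has mean at least $10\tau$ and variance at most $\tau^2$. Also $|\scp{\bp_i-\bp_i'}{\bu^*}|\leq3\tau$. By Chebyshev's inequality, $s_i(\bu^*)=\varepsilon_i$ with probability at least $48/49$.

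Restricting the sum defining $\beta$ to $J$ can only decrease its expected supremum. Hence $\beta\geq c\tau$, which is false for large $L$. This proves the claim.

\emph{Conclusion.} The cells centered at $\cl T$ cover $\U$. On each of them, $\sup(G^\tau_{\bu}-G^\tau_{\bu_0})$ has mean at most $w_\tau/\sqrt\tau$ by (A), and it has Gaussian concentration with variance parameter $\tau$. With \eqref{eq:coarse},
\[
\omega_\tau(\U)\leq\E\sup_{\bu\in\cl T}G^\tau_{\bu}+\frac{w_\tau}{\sqrt\tau}+\sqrt{2\tau\log\#\cl T}\leq C\tau\sqrt M.
\]
Therefore $\delta_M\leq C\tau$.
\end{proof}

\section{Worst-case distortion of a given norm}\label{sec:worst}

We now fix the norm and let the set vary among all sets of a given width. The answer involves only two Gaussian vectors. Let $\Omega_f(r)$ be a median of
\[
D_r(\bg,\bg')=\tfrac1\mu\sup\Big\{\max\big(|f(\by)-\mu|,\,|\scp{\bz}{\by'}|\big)\ :\ \|\by-\bg\|\leq r,\ \|\by'-\bg'\|\leq r,\ \bz\in\partial f(\by)\Big\}.
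\]

\begin{theorem}\label{thm:worst}
Let $f$ be any norm and $r\geq1$. If $\bar w(\U)\leq r$ and $\bar w(\V)\leq r$, then $\Delta_f(\U,\V)\leq3\,\Omega_f(Cr)$ with probability at least $1-e^{-2r^2}$. Conversely, for some $N$ there is a set $\U$ with $\bar w(\U)\leq Cr$ such that $\Delta_f(\U,\U)\geq\Omega_f(r)$ with probability at least $1/3$.
\end{theorem}

The proof extends Schechtman's argument \cite{Sc} from vectors to orthonormal pairs. The new difficulty is the rotation of a pair within its own plane, which that argument does not control. A related description of the coordinate distribution of single vectors $\bP\bu$ is given in \cite{BM}.

\begin{lemma}\label{lem:pairs}
Let $\cl P\subset\R^{2N}$ be a compact set of orthonormal pairs and $\phi:\R^{2M}\to\R$ a $1$-Lipschitz function. With probability at least $1-4e^{-t^2}$,
\[
\sup_{(\bu,\be)\in\cl P}\big|\phi(\bP\bu,\bP\be)-\E\phi(\bg,\bg')\big|\leq C(\bar w(\cl P)+t).
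\]
\end{lemma}

\begin{proof}
Write $Y_{\bu,\be}=\phi(\bP\bu,\bP\be)$, and let $d$ be the pseudometric on orthonormal pairs given by the $\psi_2$-norm of the increments of $Y$. Suppose that the unit vectors $\bu,\bu'$ are both orthogonal to $\be$. Then $\bP(\bu-\bu')$ is independent of $(\bP(\bu+\bu'),\bP\be)$. Given the latter, $Y_{\bu,\be}-Y_{\bu',\be}$ is an odd $1$-Lipschitz function of the former. So its $\psi_2$-norm is at most $C\|\bu-\bu'\|$. The same holds when only $\be$ moves.

Consider now two arbitrary pairs $(\bu,\be)$ and $(\bu',\be')$. Add an independent column to $\bP$, associated with a new unit vector $\bs n\perp\R^N$. Choose $a,b$ with $|a|=|b|$ and $ab=-\scp{\bu'}{\be}$. Let $\tilde{\be}$ and $\tilde{\bu}$ be the normalizations of $\be+a\bs n$ and $\bu'+b\bs n$. Along the path
\[
(\bu,\be)\to(\bu,\tilde{\be})\to(\tilde{\bu},\tilde{\be})\to(\tilde{\bu},\be')\to(\bu',\be'),
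\]
all pairs are orthonormal and one vector moves at a time. Thus
\begin{equation}\label{eq:cc}
d\big((\bu,\be),(\bu',\be')\big)\leq C\big(\|\bu-\bu'\|+\|\be-\be'\|+|\scp{\bu'}{\be}|^{1/2}\big).
\end{equation}

By (B), there are sets $\cl P_n\subset\cl P$ of size at most $2^{2^n}$ such that each $(\bu,\be)\in\cl P$ is at Euclidean distance $\epsilon_n$ from some $(\bu_n,\be_n)\in\cl P_n$, with $\sum_n2^{n/2}\epsilon_n\leq C\bar w(\cl P)$. Enlarge $\cl P_n$ by rotating each pair in its own plane by all multiples of $2\pi4^{-n}$. The new set has at most $2^{2^{n+1}}$ elements.

If $\epsilon_n\leq1$, then $|\scp{\bu_n}{\be}|\leq\epsilon_n$ and $\scp{\be_n}{\be}\geq1/2$. So a rotation of $(\bu_n,\be_n)$ by an angle at most $2\epsilon_n$ makes its first vector orthogonal to $\be$. Rounding this angle and using \eqref{eq:cc}, we find an element of the enlarged set within $d$-distance $C(\epsilon_n+2^{-n})$ of $(\bu,\be)$. This also holds when $\epsilon_n>1$, since $d\leq C$.

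Moving these approximating points into $\cl P$ and shifting the index costs a constant factor, so $\gamma_2(\cl P,d)\leq C\bar w(\cl P)$. We conclude by (B) and Gaussian concentration at one fixed pair.
\end{proof}

\paragraph*{Remarks on the $\ell_p$-norms:} Theorem~\ref{thm:worst} reveals a threshold at $p=3/2$. Fix $p\in(1,2]$ with $p\neq3/2$, let constants depend on $p$, and take $C\leq r\leq c\sqrt M$. With probability at least $0.9$, the gradient of the scaled $\ell_p$-norm on $\bg+rB_2^M$ is $\psi(\by)$ times a factor of order $M^{-1/2}$, where $\psi(y)=|y|^{p-1}\sign y$. Moving $\by'$ contributes order $r/\sqrt M$ to $D_r$, and the term $|f(\by)-\mu|$ contributes no more. To bound the effect of moving $\by$, put $\alpha=(r^2/M)^{1/3}$ and use
\[
|\psi(g+h)-\psi(g)|\leq C|h|\max(|g|,\alpha)^{p-2}+C\alpha^{p-1}1_{\{|g|\leq\alpha\}}.
\]
By the Cauchy--Schwarz inequality, the mean of $M^{-1}\sup_{\|\bs h\|\leq r}|\scp{\psi(\bg+\bs h)-\psi(\bg)}{\bg'}|$ is at most $C(\alpha^p+\alpha^{3/2})$. The choice $h_i=c\,\alpha\,1_{\{|g_i|\leq\alpha\}}\sign g_i'$ attains order $\alpha^p$. Hence $\Omega_f(r)\asymp\alpha^{\min(p,3/2)}$, and the worst set of width $r$ needs $M\asymp\delta^{-\max(2,\,3/p)}r^2$ measurements.

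\begin{proof}[Proof of Theorem \ref{thm:worst}]
Add an independent column to $\bP$, associated with a unit vector $\bs n\perp\R^N$. For $(\bu,\bv)\in\U\times\V$, put
\[
\bx=\tfrac12(\bv-\scp{\bu}{\bv}\bu),\qquad\be_\pm=\bx\pm\sqrt{1-\|\bx\|^2}\,\bs n.
\]
The pairs $(\bu,\be_\pm)$ are orthonormal. Since $\|\bx\|\leq1/2$, they are Lipschitz functions of $(\bu,\bv)$, so by (A) they form a set $\cl P$ with $\bar w(\cl P)\leq Cr$.

If $\cl A\subset\R^{2M}$ has Gaussian measure at least $1/2$, then $\phi=\dist(\cdot,\cl A)$ has mean at most $C$. By Lemma~\ref{lem:pairs} with $t=2r$, with probability at least $1-e^{-2r^2}$, every $(\bP\bu,\bP\be_\pm)$ is at distance less than $C_1r$ from $\cl A$. The constant $C_1$ does not depend on $\cl A$, so we may take $\cl A=\{D_{C_1r}\leq\Omega_f(C_1r)\}$. For $\bz\in\partial f(\bP\bu)$,
\[
\scp{\bz}{\bP\bv}-\mu\scp{\bu}{\bv}=\scp{\bu}{\bv}\big(f(\bP\bu)-\mu\big)+\scp{\bz}{\bP\be_+}+\scp{\bz}{\bP\be_-},
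\]
and each of the three terms is at most $\mu\,\Omega_f(C_1r)$ in magnitude.

For the converse, split $\R^{2n+2}$ orthogonally into two unit vectors $\be_1,\be_2$ and two $n$-dimensional subspaces $E_1,E_2$. With $\sigma=2r/\sqrt n<1$, let
\[
\U_j=\big\{\sqrt{1-\sigma^2}\,\be_j+\sigma\bx:\ \bx\in E_j,\ \|\bx\|=1\big\},\qquad\U=\U_1\cup\U_2.
\]
Then $\bar w(\U)\leq Cr$. For $n>M$, the unit sphere and the unit ball of $E_j$ have the same image under $\bP$. As $n\to\infty$ with $M$ fixed, the $M$ singular values of $\bP|_{E_j}/\sqrt n$ tend to $1$ in probability. So, with probability tending to one, $\bP\,\U_j\supset\bP\be_j+rB_2^M$ for $j=1,2$. On this event, take $\bu\in\U_1$ and either $\bv=\bu$ or $\bv\in\U_2$. As $\U_1\perp\U_2$, this gives $\Delta_f(\U,\U)\geq D_r(\bP\be_1,\bP\be_2)$. The right-hand side is at least $\Omega_f(r)$ with probability at least $1/2$, and the result follows for large $n$.
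\end{proof}

\end{document}
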